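# The temperature of a spectral change-point estimate

Claude

*Autonomous unpublished manuscript*

We determine the limit law of the Whittle and exact Gaussian likelihood estimates of the change-points of a short-memory, piecewise stationary linear process, when the size $\delta$ of the changes tends to zero. The usual limit in such problems is the maximizer of $W(s)-|s|/2$, where $W$ is a Brownian motion. For Gaussian data with a non-constant spectrum, the limit is instead a random draw from the density proportional to $\exp\{(W(s)-|s|/2)/T\}$. The temperature $T$ equals $\rho/(1+\rho)$ for the Whittle likelihood and $\rho$ for the exact likelihood, where $\rho$ is the maximal correlation between past and future. As a consequence, the Whittle estimate is strictly more accurate than the maximum likelihood estimate. Gaussian tails are critical. For innovations with tails of type $\exp(-|x|^p)$, the usual law holds if $p>2$; if $p<2$, the rate $\delta^{-2}$ is lost and the limit is a Laplace law. One refitting step restores the usual law in all cases.

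*Keywords:* canonical correlation; change-point estimation; extremes of quadratic forms; Gibbs measure; shrinking changes; Whittle likelihood

## 1. Introduction

Confidence intervals for a change-point are usually derived by letting the size $\delta$ of the change tend to zero; see Csörgő and Horváth (1997) for a general account. The error is then of order $\delta^{-2}$, and its normalized limit is

$$\xi_0=\operatorname*{argmax}_{s\in\mathbb R}\{W(s)-|s|/2\},$$

where $W$ is a two-sided standard Brownian motion.

This law was obtained by Picard (1985) for autoregressions, Yao (1987) for independent data, Bai (1997) for regressions and Ling (2016) for general time series models. It is used by Yau and Zhao (2016) for multiple changes, and has recently been derived for state-space models under high-level conditions (arXiv:2612.07424). The time series criteria in these works carry the past across the candidate change-point.

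Segmentation methods often proceed differently: they cut the record and evaluate each piece on its own. Lavielle and Ludeña (2000) add up the Whittle likelihoods of the pieces, and obtain errors $O_P(1)$ for changes of fixed size. Davis *et al.* (2006) start from Gaussian likelihoods of independent pieces, and Bardet and Guenaizi (2018) use local Whittle contrasts. For shrinking spectral changes, Casini and Perron (2021) give rates for a method based on local periodograms. We know of no limit law under shrinking changes for the Whittle or exact likelihood segmentation.

Cutting the record at $t$ removes from the Whittle form the cross term $\sum_{i\le t<i'}b(i'-i)X_iX_{i'}$, where $b$ is the sequence of Fourier coefficients of the inverse spectral density. Lavielle and Ludeña bound this term as a remainder. We ask whether it can decide where the estimate falls.

It can. Among $\delta^{-2}$ competing positions, the estimate chooses one where the cross term is extreme. These extremes act as independent Gumbel perturbations of the criterion, and maximizing under such perturbations amounts to sampling. For $T>0$, let $\xi_T$ have conditional density, given $W$,

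$$\frac{\exp\{(W(s)-|s|/2)/T\}}{\int_{\mathbb R}\exp\{(W(u)-|u|/2)/T\}\,du}.$$

We show that $\xi_T$, with an explicit $T$, is the limit when the innovations have Gaussian tails. Lighter tails give $\xi_0$, and heavier tails give a slower rate. The results hold for several changes and unknown segment parameters. Long memory and polynomial tails are not covered.

The link between Gumbel maxima and sampling is classical (Yellott 1977; Maddison *et al.* 2014). We also use the block method of Leadbetter *et al.* (1983), and the asymptotic independence of sums and maxima, which goes back to Chow and Teugels (1979). Both are proved below in the form we need.

Section 2 studies a random walk perturbed by a stationary quadratic form. Section 3 applies this to the estimates, and Section 4 computes the resulting loss of accuracy.

## 2. Sums and extremes of quadratic forms

Throughout, $c$ and $C$ are positive constants that may vary. We write $|x|_p$ for the $\ell^p$ (quasi-)norm of a sequence and $\|Y\|_q$ for the $L^q$ norm of a random variable. For $k<0$, $\sum_{i=1}^k$ means $-\sum_{i=k+1}^0$. We often use

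$$\Big\|\max_{i\le J}|Y_i|\Big\|_q\le e\max_{i\le J}\|Y_i\|_q\qquad\text{for }q\ge\max(1,\log J).\tag{1}$$

### 2.1. The innovations and a maximal inequality

**Hypothesis 1.** The variables $(\varepsilon_i,i\in\mathbb Z)$ are independent, with mean 0, variance 1 and common density $e^{-V}$. The function $V$ is continuous, is continuously differentiable away from 0, and $xV'(x)$ is bounded near 0. There exist $p,\sigma>0$ such that $xV'(x)\sim|x/\sigma|^p$ as $|x|\to\infty$.

The normal law has $p=2$ and $\sigma=1$. Finite scale mixtures of normal laws have $p=2$, and the Laplace and logistic laws have $p=1$. The hypothesis implies $V(x)\sim|x/\sigma|^p/p$ and $\|\varepsilon_0\|_q\le Cq^{1/p}$ for $q\ge1$. Let $\kappa=E\varepsilon_0^4-3$, so that $\kappa>-2$.

For $z\in\ell^1(\mathbb Z^2)$, set $z_h=\sum_uz(u,u+h)$ and

$$\zeta_i=\sum_{u,u'}z(u,u')(\varepsilon_{i+u}\varepsilon_{i+u'}-1_{u=u'}),\qquad v=(\kappa+2)z_0^2+\sum_{h\ge1}(z_h+z_{-h})^2.\tag{2}$$

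**Lemma 2.1.** *Under Hypothesis 1, for every finite set $I\subset\mathbb Z$ and every $q\ge2$,*

$$\Big\|\max_k\Big|\sum_{i\in I,\,i\le k}\zeta_i\Big|\Big\|_q\le Cq^{1+2/p}|z|_1|I|^{1/2}.$$

*Moreover, $N^{-1/2}\sum_{i=1}^{[Ns]}\zeta_i$ converges in law to $\sqrt v\,W(s)$, for uniform convergence on compact sets.*

*Proof.* For fixed $(u,u')$, the terms in (2) are martingale differences in $i$. Apply the inequalities of Doob and Burkholder, then sum over $(u,u')$ by Minkowski's inequality. If $z$ has finite support, $(\zeta_i)$ is stationary and finitely dependent with long-run variance $v$, so the invariance principle holds. The maximal inequality extends it to every $z$. □

### 2.2. The upper tail of a block maximum

Call a quadratic form $G(x)=\sum g(u,u')x_ux_{u'}$ *admissible* if $\sum(1+|u|+|u'|)|g(u,u')|<\infty$. Such a form is continuous on $\ell^\infty$. Fix one, and suppose that

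$$\Lambda_p=2\sup\{G(x):|x|_p\le1\}\tag{3}$$

is positive. Let $G_k=G(\varepsilon_{k+\cdot})$. For $m\to\infty$, define

$$T_m=\Lambda_p\sigma^2(p\log m)^{2/p-1},\qquad \bar T_m=\max(1,T_m),\qquad N=m\bar T_m.\tag{4}$$

The sum of $|g(u,u')|$ over $|u|\vee|u'|>r$ is $o(1/r)$. We can therefore choose integers $r\to\infty$ and $\ell$, with $r=o(\ell)$ and $\ell=o(\log m)$, such that this sum is $o(1/\log m)$. Let $G'_k$ and $\zeta'_k$ be obtained from $G_k$ and $\zeta_k$ by keeping only the terms with $|u|,|u'|\le r$. By (1),

$$\max_{|k|\le m^2}|G_k-G_k'|=o_P\big((\log m)^{2/p-1}\big)=o_P(T_m).\tag{5}$$

The block maximum $M=\max_{r<k\le\ell-r}G'_k$ is a function of $\varepsilon_1,\dots,\varepsilon_\ell$, homogeneous of degree 2. This homogeneity allows us to avoid describing the clusters of large values.

**Lemma 2.2.** *Under Hypothesis 1, there exist $y_m\sim\frac12\Lambda_p\sigma^2(p\log m)^{2/p}$ such that*

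$$P(M>y_m+T_mx)=\frac\ell N\exp\{-(1+o(1))x\},$$

*uniformly in $|x|\le x_m$, for any sequence $x_m=o(\log m)$.*

*Proof.* Put $s=s(y)=(2y/\Lambda_p\sigma^2)^{p/2}$. The following estimates are uniform over $s/(p\log m)\in[1/2,2]$.

Let $\Sigma=\sum_{i=1}^\ell|\varepsilon_i/\sigma|^p$. By (3), $M>y$ implies $\Sigma>s$. For $0<\eta<1$, Markov's inequality gives

$$P(\Sigma>t)\le C_\eta^{\ell}\,e^{-(1-\eta)t/p},\qquad t>0.\tag{6}$$

For a lower bound, choose a finitely supported $x$ with $|x|_p^p\le1+\eta$ and $2G(x)>\Lambda_p$. Choose $\eta'>0$ such that $2G(x')>\Lambda_p$ whenever $|x'-x|_\infty\le\eta'$. Let $t=\sigma s^{1/p}$, so that $y=\Lambda_pt^2/2$.

For large $m$, we have $G'_0>y$ as soon as $|\varepsilon_u-tx_u|\le1$ on the support of $x$ and $|\varepsilon_u|\le\eta't$ for the other $|u|\le r$. Since $rP(|\varepsilon_0|>\eta't)\to0$, this event has probability at least $\exp\{-(1+\eta+o(1))s/p\}$. As $\ell=o(s)$ and $\eta$ is arbitrary,

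$$\log P(M>y)=-(1+o(1))s/p.\tag{7}$$

By (6) and (7), $E(\Sigma-(1+\eta)s)_+=o(P(M>y))$ for every $\eta>0$. Hence $E(\Sigma\mid M>y)=(1+o(1))s$.

Homogeneity gives

$$P(M>e^{2h}y)=\int_{\{M(x)>y\}}\exp\Big\{\ell h-\sum_{i=1}^\ell V(e^hx_i)\Big\}\,dx.$$

Differentiate at $h=0$, by dominated convergence. Since $|\sum_i\varepsilon_iV'(\varepsilon_i)-\Sigma|\le\eta\Sigma+C_\eta\ell$ for every $\eta>0$, we obtain

$$-2y\frac{d}{dy}\log P(M>y)=E\Big(\sum_{i=1}^\ell\varepsilon_iV'(\varepsilon_i)\Bigm|M>y\Big)-\ell=(1+o(1))s.\tag{8}$$

Define $y_m$ by $P(M>y_m)=\ell/N$. By (7), $s(y_m)\sim p\log m$. By (8), the derivative of $\log P(M>y)$ is $-(1+o(1))/T_m$ for $y\sim y_m$. Since $T_mx_m=o(y_m)$, integration completes the proof. □

### 2.3. The maximizer of a perturbed random walk

Assume that $v>0$, fix $\iota>0$, and set

$$S(k)=m^{-1/2}\sum_{i=1}^k\zeta_i-\frac{\iota|k|}{2m}.\tag{9}$$

**Theorem 2.3.** *Assume Hypothesis 1. Let $\bar N/N\to\infty$ and $w\to\infty$, with $\log(\bar N/N)+\log w=o(\log m)$. Let $\hat k$ maximize over $|k|\le\bar N$ a random function $H=H_m$ satisfying*

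$$\max_{w<|k|\le\bar N}|H(k)-S(k)-G_k|=o_P(1),\qquad\max_{|k|\le w}|H(k)|=o_P\big((\log m)^{2/p}\big).\tag{10}$$

*Then the following convergences hold in law.*

(i) *If $p>2$, $\iota^2\hat k/(vm)\to\xi_0$.*

(ii) *If $p=2$, $\iota^2\hat k/(vm)\to\xi_T$ with $T=\Lambda_2\sigma^2\iota/v$.*

(iii) *If $p<2$, $\iota\hat k/(2mT_m)$ converges to the law with density $e^{-|x|}/2$.*

*For each $x$, the event $\{\hat k\le Nx\}$ agrees, up to probability $o(1)$, with an event determined by $(\varepsilon_i,|i|\le2\bar N)$.*

*Proof.* Let $\beta=\lim(v/\bar T_m)^{1/2}$ and $\omega=\lim T_m/\bar T_m$. By Lemma 2.1, $S([Ns])/\bar T_m$ converges to $\Phi(s)=\beta W(s)-\iota|s|/2$. We first study

$$Z(k)=(S(k)+G'_k-y_m)/\bar T_m,\qquad|k|\le\bar N.$$

(a) *Joint convergence.* Let $J_l$ be finitely many disjoint bounded intervals. We claim that, jointly with the invariance principle,

$$T_m^{-1}\Big(\max_{k\in NJ_l}G'_k-y_m\Big)\to\log|J_l|+\mathcal G_l,\tag{11}$$

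where the $\mathcal G_l$ are standard Gumbel variables, independent of each other and of $W$.

Cut $\mathbb Z$ into blocks of length $\ell$. Discard the first and last $r$ indices of each block, and the blocks that straddle an endpoint of some $NJ_l$. By Lemma 2.1, doing so and replacing $\zeta$ by $\zeta'$ changes each sum over $NJ_l$ by $o_P(\sqrt N)$.

Fix $y=y_m+T_mx$, and let $\varpi$ be the probability that $G'$ exceeds $y$ on a given run of $2r$ indices. A block contains $[\ell/4r]$ independent copies of this event, each of which implies $M>y$. Lemma 2.2 thus gives $\varpi=O(r/N)$. The probability of an exceedance at a discarded index is therefore $O(r/\ell+\ell/N)=o(1)$.

The retained parts of different blocks are independent and identically distributed. Let $\bar\zeta=\sum_{r<i\le\ell-r}\zeta'_i$ and $\chi=Ee^{\mathrm it\bar\zeta/\sqrt N}$, so that $\chi\to1$. Since $\|\bar\zeta\|_4\le C\sqrt\ell$, Hölder's inequality gives

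$$E\big(e^{\mathrm it\bar\zeta/\sqrt N}1_{M\le y}\big)=\chi-P(M>y)+O\big((\ell/N)^{5/4}\big)=\chi\Big\{1-\frac\ell N(e^{-x}+o(1))\Big\}.$$

Raising this to the number of blocks in $NJ_l$ yields the limit $\exp(-|J_l|vt^2/2)\exp(-|J_l|e^{-x})$. Thus the sum and the maximum over $NJ_l$ are asymptotically independent. Different intervals use different blocks, and the intervals can be subdivided at will. This proves the claim.

(b) *Tightness.* Consider the indices $2^aN<|k|\le2^{a+1}N$, where $1\le a\le\log_2(\bar N/N)=o(\log m)$. By Lemma 2.1, $S(k)/\bar T_m\le-\iota2^{a-2}$ for all of them, except with probability $C2^{-a}$. They are covered by $C2^aN/\ell$ runs of length $\ell-2r$. By Lemma 2.2, $G_k'\le y_m+4aT_m$ for all of them, except with probability $C2^ae^{-2a}$. Summing over $a\ge A$ gives

$$\lim_{A\to\infty}\limsup_{m\to\infty}P\Big(\max_{2^AN<|k|\le\bar N}Z(k)>-A\Big)=0.\tag{12}$$

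(c) *Identification of the limit.* Suppose that $\omega>0$. Divide a bounded interval into small intervals $J_l$, and choose $s_l\in J_l$. Given $W$, the variable $\max_l\{\Phi(s_l)+\omega(\log|J_l|+\mathcal G_l)\}$ has the law of

$$\omega\Big(\log\sum_l|J_l|e^{\Phi(s_l)/\omega}+\mathcal G\Big),$$

with $\mathcal G$ standard Gumbel. Use (11), and let the mesh tend to zero; this is allowed by the asymptotic equicontinuity of $S([N\cdot])/\bar T_m$. Then use (12). For every $x$, we obtain

$$\Big(\max_{k\le Nx}Z(k),\max_{k>Nx}Z(k)\Big)\to\omega\Big(\log\int_{-\infty}^xe^{\Phi/\omega}+\mathcal G,\ \log\int_x^\infty e^{\Phi/\omega}+\mathcal G'\Big),\tag{13}$$

with $\mathcal G$, $\mathcal G'$ and $W$ independent. The two limiting coordinates are almost surely distinct. Given $W$, the first is the larger with probability $\int_{-\infty}^xe^{\Phi/\omega}/\int_{\mathbb R}e^{\Phi/\omega}$.

If $\omega=0$, the same argument gives the limit $(\sup_{s\le x}\Phi,\sup_{s\ge x}\Phi)$. Its coordinates are again distinct, because $\Phi$ has a unique maximizer, whose law has no atoms.

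(d) *Passage to $H$.* By (5) and (10), $(H-y_m)/\bar T_m$ and $Z$ differ by $o_P(1)$ on $|k|>w$. On $|k|\le w$, both tend uniformly to $-\infty$ in probability. Indeed, there $S=o_P(1)$ and $\max|G_k'|=O_P((\log w)^{2/p})=o_P(y_m)$, while $y_m/\bar T_m\to\infty$.

Hence $\hat k/N$ converges to a draw from the density proportional to $e^{\Phi/\omega}$, or to the maximizer of $\Phi$ if $\omega=0$. For $p<2$ we have $\beta=0$ and $\omega=1$, which gives (iii). For $p\ge2$, $\bar T_m$ is eventually constant, and Brownian scaling with $s'=\iota^2\bar T_ms/v$ gives (i) and (ii).

Finally, (12) remains true with $\zeta'$ in place of $\zeta$. By Lemma 2.1, this replacement therefore changes the two maxima in (13) by $o_P(1)$. This proves the last assertion. □

## 3. Estimation of small changes in the spectrum

### 3.1. The model and the two criteria

Let $\mathcal A$ be the convolution algebra of real sequences with norm $\|a\|_{\mathcal A}=\sum_u(1+|u|)^2|a(u)|$. For $a_\theta\in\mathcal A$, put $f_\theta(\lambda)=|\sum_ua_\theta(u)e^{\mathrm iu\lambda}|^2$. We write $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^\pi f$.

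**Hypothesis 2.**

(i) The set $\Theta\subset\mathbb R^d$ is compact and convex, with an interior point $\theta_0$. The map $\theta\mapsto a_\theta$ is $C^3$ from a neighbourhood of $\Theta$ into $\mathcal A$, and $f_\theta>0$ everywhere.

(ii) $f_\theta\ne f_{\theta_0}$ for $\theta\ne\theta_0$, and the components of $\nabla\log f_{\theta_0}$ are linearly independent.

(iii) The function $f_{\theta_0}$ is not constant.

This covers identifiable ARMA families without unit roots. Let $\gamma_\theta$ and $b_\theta$ be the Fourier coefficients of $f_\theta$ and $1/f_\theta$. By Wiener's lemma for $\mathcal A$, the map $\theta\mapsto b_\theta$ is also $C^3$ into $\mathcal A$. The matrices $\Gamma=(\gamma_\theta(i-i'))$ and $B=(b_\theta(i-i'))$ are mutually inverse positive operators on $\ell^2(\mathbb Z)$, bounded uniformly in $\theta$. Subscripts denote blocks, and $\Gamma_{II}^{-1}$ means $(\Gamma_{II})^{-1}$.

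**Hypothesis 3.**

(i) The change-points are $t_j^*=[n\tau_j^*]$, with $0=\tau_0^*<\dots<\tau_K^*=1$. On $I_j^*=(t_{j-1}^*,t_j^*]$ the parameter $\theta(i)$ equals $\theta_j^*=\theta_0+\delta h_j$, where $\delta=\delta_n>0$ and the fixed vectors $h_j$ satisfy $h_j\ne h_{j+1}$.

(ii) The sequence $\alpha_n=\delta+(n\delta^2)^{-1/2}$ satisfies $\alpha_n(\log n)^C\to0$ for every $C$.

(iii) For $1\le i\le n$, $X_i=(a_{\theta(i)}*\varepsilon)_i+e_i$, where $\|e_i\|_q\le Cq^{1/p}(1+\min_{0\le j\le K}|i-t_j^*|)^{-2}$ for all $q\ge2$.

Part (ii) holds for $\delta=n^{-a}$ with $0<a<1/2$. Part (iii) covers segments driven by one noise, with $e=0$. It also covers independent stationary segments: take for $\varepsilon_i$ the time-$i$ innovation of the segment containing $i$.

The Whittle and exact Gaussian log-likelihoods of an interval $I$ are

$$L^{\rm Wh}(I,\theta)=-\tfrac12\{|I|\langle\log f_\theta\rangle+X_I^\top B_{II}X_I\},\qquad L^{\rm ex}(I,\theta)=-\tfrac12\{\log\det\Gamma_{II}+X_I^\top\Gamma_{II}^{-1}X_I\}.$$

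Let $L$ be either of them. The estimate $(\hat{\mathbf t},\hat{\boldsymbol\theta})$ is any maximizer of

$$\mathcal L(\mathbf t,\boldsymbol\theta)=\sum_{k=1}^KL((t_{k-1},t_k],\theta_k)$$

over $0=t_0<\dots<t_K=n$ and $\Theta^K$. With $L^{\rm Wh}$, it is the estimate of Lavielle and Ludeña (2000). With $L^{\rm ex}$, it is the maximum likelihood estimate when the segments are independent and Gaussian.

### 3.2. The gain produced by a cut

Let the subscripts $-$ and $+$ stand for the index sets $\{i\le0\}$ and $\{i>0\}$. Define

$$R^{\rm Wh}_\theta(x)=x_-^\top B_{-+}x_+,$$

$$R^{\rm ex}_\theta(x)=R^{\rm Wh}_\theta(x)+\tfrac12|B_{++}^{-1/2}B_{+-}x_-|_2^2+\tfrac12|B_{--}^{-1/2}B_{-+}x_+|_2^2.\tag{14}$$

The additional terms reflect the known fact that the two likelihoods differ by boundary effects; see Subba Rao and Yang (2021). Write $R$ for the form that corresponds to $L$, taken at $\theta_0$. Set $X_i=0$ outside $[1,n]$, $X_*=1+\max_i|X_i|$, and

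$$Y_i(\theta)=-\tfrac12\{\langle\log f_\theta\rangle+X_i(b_\theta*X)_i\}.$$

**Lemma 3.1.** *Under Hypothesis 2, $|L(I,\theta)-\sum_{i\in I}Y_i(\theta)|\le CX_*^2$ for all intervals $I$ and all $\theta$. If $t-s\ge cn$ and $s'-t\ge cn$, then, uniformly,*

$$\begin{aligned}L((s,t],\theta)+L((t,s'],\theta')={}&\sum_{i\le t}\{Y_i(\theta)-Y_i(\theta')\}+R(X_{t+\cdot})+U\\&+O\big(X_*^2(|\theta-\theta_0|+|\theta'-\theta_0|+n^{-1})\big)+o(1),\end{aligned}$$

*where the sum starts at $i=1$ and $U$ does not depend on $t$.*

*Proof.* For $I=(s,t]$,

$$L^{\rm Wh}(I,\theta)-\sum_{i\in I}Y_i(\theta)=\tfrac12X_I^\top B_{II^c}X_{I^c}=\tfrac12R_\theta^{\rm Wh}(X_{s+\cdot})+\tfrac12R^{\rm Wh}_\theta(X_{t+\cdot})+O(X_*^2/|I|),$$

because $\sum_{u>k}u|b_\theta(u)|\le C/(k+1)$. The Schur complement formula gives

$$L^{\rm ex}(I,\theta)-L^{\rm Wh}(I,\theta)=\tfrac12|B_{I^cI^c}^{-1/2}B_{I^cI}X_I|_2^2-\tfrac12d_{|I|}(\theta),\tag{15}$$

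where $d_{|I|}(\theta)=\log\det\Gamma_{II}-|I|\langle\log f_\theta\rangle$.

The sequence $d_k(\theta)$ is non-decreasing, since finite prediction variances are at least $\exp\langle\log f_\theta\rangle$. By the strong Szegő theorem (Grenander and Szegő 1958), its limit is $\sum_{u\ge1}u\,c_\theta(u)^2$, where $c_\theta$ denotes the Fourier coefficients of $\log f_\theta$. This limit is continuous in $\theta$, so the convergence is uniform by Dini's theorem.

Next, $|B_{I^cI}X_I|_1\le CX_*$. Deleting the entries of $B_{I^cI^c}$ that link the two half-lines of $I^c$ changes this operator, and its inverse, by $O(1/|I|)$ in norm. The part of $B_{I^cI}X_I$ to the right of $I$ differs from $B_{+-}(X_{t+\cdot})_-$ by $O(X_*/|I|)$ in $\ell^1$, and similarly on the left. Up to $O(X_*^2/|I|)$, the first term on the right of (15) is therefore the second term of (14) at $X_{t+\cdot}$ plus the third at $X_{s+\cdot}$.

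All these endpoint terms are bounded by $CX_*^2$, and are Lipschitz in $\theta$ with constant $CX_*^2$. Collecting those attached to $t$ proves the lemma. □

From now on, $G(x)=R(a_{\theta_0}*x)$, and $\Lambda_p$ is given by (3). Let

$$\rho=\|\Gamma_{--}^{-1/2}\Gamma_{-+}\Gamma_{++}^{-1/2}\|,$$

computed at $\theta_0$. This is the maximal correlation between the linear past and the linear future (Helson and Szegő 1960). Since $f_{\theta_0}$ is continuous, positive and non-constant, $0<\rho<1$.

**Lemma 3.2.** *Under Hypothesis 2, the forms $R$ and $G$ are admissible, and $0<\Lambda_p<\infty$ for all $p>0$. Moreover,*

$$\Lambda_2^{\rm Wh}=\frac\rho{1+\rho},\qquad\Lambda_2^{\rm ex}=\rho.$$

*Proof.* The form $R^{\rm Wh}$ is admissible because $b_{\theta_0}\in\mathcal A$. The kernels of the other terms in (14) are bounded by $C\beta_i\beta_{i'}$, where $\beta_i=\sum_{u\ge|i|}|b_{\theta_0}(u)|$ satisfies $\sum(1+|i|)\beta_i<\infty$. Convolution with an element of $\mathcal A$ preserves admissibility. Hence $G$ is admissible and $\Lambda_p<\infty$.

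For a positive invertible operator $A$, let $A^\circ=\operatorname{diag}(A_{--},A_{++})$ and $\rho(A)=\|A_{--}^{-1/2}A_{-+}A_{++}^{-1/2}\|$. The extreme points of the spectrum of $(A^\circ)^{-1}A$ are $1\pm\rho(A)$. The identity $\Gamma_{--}^{-1}=B_{--}-B_{-+}B_{++}^{-1}B_{+-}$ shows that $1-\rho(B)^2$ is the bottom of the spectrum of $B_{--}^{-1}\Gamma_{--}^{-1}$. This number is symmetric in $B$ and $\Gamma$, so $\rho(B)=\rho$.

As $x$ ranges over $\ell^2$, so does $y=a_{\theta_0}*x$, and

$$|x|_2^2=y^\top By,\qquad 2R^{\rm Wh}(y)=y^\top(B-B^\circ)y,\qquad2R^{\rm ex}(y)=y^\top\big(B-(\Gamma^\circ)^{-1}\big)y.$$

Thus $\Lambda_2^{\rm Wh}=1-(1+\rho)^{-1}$ and $\Lambda_2^{\rm ex}=1-(1-\rho)$. In particular, $G$ is positive at some finitely supported sequence, so $\Lambda_p>0$ for all $p$. □

### 3.3. Preliminary rates

Write $A_n\prec B_n$ if, for some $C$, the probability that $|A_n|\le(\log n)^CB_n$ holds for all values of the indices involved tends to 1. By (1), $X_*\prec1$. By Hypothesis 3(ii), $A_n\prec\alpha_n$ implies $A_n=o_P(1)$.

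For an interval $I\subset[1,n]$ and $b\in\mathcal A$, let

$$Q_I(b)=\sum_{i\in I}\sum_ub(u)\{X_iX_{i+u}-\gamma_{\theta(i)}(u)\}.$$

Define $Q_I^0(b)$ in the same way from $X^0=a_{\theta_0}*\varepsilon$ and $\gamma_{\theta_0}$.

**Lemma 3.3.** *Under Hypotheses 1–3, uniformly in $I$ and $b$,*

$$Q_I^0(b)\prec\|b\|_{\mathcal A}|I|^{1/2},\qquad Q_I(b)-Q_I^0(b)\prec\|b\|_{\mathcal A}(1+\delta|I|^{1/2}).$$

*Proof.* First let $b$ be the indicator of one lag $u$. Lemma 2.1 gives $\|Q_I^0(b)\|_q\le Cq^{1+2/p}|I|^{1/2}$.

Let $X^j=a_{\theta_j^*}*\varepsilon$. On $I\cap I_j^*$, replace $X_iX_{i+u}$ by $X_i^jX^j_{i+u}$. This costs at most $Cq^{2/p}(1+|u|)$ in $L^q$, since at most $|u|$ indices have $i+u\notin I_j^*$ and the bounds on the $e_i$ are summable. The kernel of $X^j_iX^j_{i+u}-X_i^0X^0_{i+u}$ has $\ell^1$ norm $O(\delta)$. By Lemma 2.1,

$$\|Q_I(b)-Q_I^0(b)\|_q\le Cq^{1+2/p}(1+|u|)(1+\delta|I|^{1/2}).$$

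Divide each variable by the bound claimed for it, in which $\|b\|_{\mathcal A}=(1+|u|)^2$. Take $q=\log n$ and sum the $q$th moments over $u\in\mathbb Z$ and the at most $n^2$ intervals. Markov's inequality gives the result for all $u$ and $I$ simultaneously. The general case follows by linearity. □

Let $D(\theta^*,\theta)=\frac12\langle f_{\theta^*}/f_\theta-1-\log(f_{\theta^*}/f_\theta)\rangle$. For $I\subset I_j^*$,

$$\sum_{i\in I}\{Y_i(\theta)-Y_i(\theta')\}=-|I|\{D(\theta_j^*,\theta)-D(\theta^*_j,\theta')\}-\tfrac12Q_I(b_\theta-b_{\theta'}).\tag{16}$$

Taylor's formula gives

$$D(\theta^*,\theta)=\tfrac14\big\langle((\theta-\theta^*)\cdot\nabla\log f_{\theta_0})^2\big\rangle+O\big(|\theta-\theta^*|^2(|\theta-\theta_0|+|\theta^*-\theta_0|)\big).\tag{17}$$

By Hypothesis 2(ii) and compactness, $D(\theta_j^*,\theta)\ge c|\theta-\theta_j^*|^2$ on $\Theta$ for large $n$.

**Lemma 3.4.** *Under Hypotheses 1–3, $\hat\theta_j-\theta_j^*\prec n^{-1/2}$ and $\hat t_j-t_j^*\prec\delta^{-2}$ for every $j$.*

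*Proof.* Let $n_{kj}=|(t_{k-1},t_k]\cap I_j^*|$, and apply (16) to these intersections with $\theta=\theta_k$ and $\theta'=\theta_j^*$. By Lemma 3.3, the random term is $\prec n_{kj}^{1/2}|\theta_k-\theta_j^*|$. Combining this with Lemma 3.1, we have, with probability tending to 1 and for all $(\mathbf t,\boldsymbol\theta)$,

$$\mathcal L(\mathbf t,\boldsymbol\theta)-\mathcal L(\mathbf t^*,\boldsymbol\theta^*)\le-c\sum_{k,j}n_{kj}|\theta_k-\theta_j^*|^2+(\log n)^C.\tag{18}$$

At the estimate, the double sum is therefore $\prec1$.

For each $j$, choose $k(j)$ with $n_{k(j)j}\ge|I_j^*|/K$. Then $\hat\theta_{k(j)}-\theta_j^*\prec n^{-1/2}$, so this difference is $o_P(\delta)$. The map $j\mapsto k(j)$ is non-decreasing. It is injective because $|\theta_{j+1}^*-\theta_j^*|\ge c\delta$. Hence $k(j)=j$.

It follows that $|\hat t_j-t_j^*|$ equals $n_{j,j+1}$ or $n_{j+1,j}$. In the double sum, each of these is multiplied by at least $c\delta^2$. □

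### 3.4. The limit law

For $1\le j<K$, put

$$\varphi_j=(h_{j+1}-h_j)\cdot\nabla\log f_{\theta_0},\qquad\iota_j=\tfrac12\langle\varphi_j^2\rangle,\qquad v_j=\iota_j+\tfrac\kappa4\langle\varphi_j\rangle^2.$$

Both $\iota_j$ and $v_j$ are positive.

**Theorem 3.5.** *Under Hypotheses 1–3, the errors $\hat t_j-t_j^*$, $1\le j<K$, are asymptotically independent, and the following convergences hold in law.*

(i) *If $p>2$, then $(\iota_j^2/v_j)\,\delta^2(\hat t_j-t_j^*)\to\xi_0$.*

(ii) *If $p=2$, then $(\iota_j^2/v_j)\,\delta^2(\hat t_j-t_j^*)\to\xi_T$, where*

$$T=\frac{\sigma^2\iota_j}{v_j}\,\frac\rho{1+\rho}\quad\text{for }L^{\rm Wh},\qquad T=\frac{\sigma^2\iota_j}{v_j}\,\rho\quad\text{for }L^{\rm ex}.$$

*For Gaussian innovations, $\sigma^2\iota_j/v_j=1$.*

(iii) *If $p<2$, then*

$$\frac{\iota_j\,\delta^2(\hat t_j-t_j^*)}{2\Lambda_p\sigma^2\,(2p\log(1/\delta))^{2/p-1}}$$

*converges to the law with density $e^{-|x|}/2$. In particular, $\delta^2|\hat t_j-t_j^*|\to\infty$ in probability.*

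**Remark.** The theorem also holds when $K$ is unknown but has a known upper bound. Subtract from $\mathcal L$ a penalty per segment that exceeds every power of $\log n$ and is $o(n\delta^2)$. Inequality (18) holds for any bounded number of segments, so it excludes overestimation. With fewer than $K$ segments, two consecutive $k(j)$ coincide and the double sum is at least $cn\delta^2$. This excludes underestimation.

*Proof.* Let $m=\delta^{-2}$ and $\bar N=m(\log n)^C$. Take $C>2/p$ so large that $P(|\hat t_j-t_j^*|\le\bar N)\to1$. By Hypothesis 3(ii), $\bar N=o(n)$ and $\log(\bar N/N)=o(\log m)$.

Fix $j$ and move the time origin to $t_j^*$. Regard $\mathcal L$ as a function of the position $k$ of the $j$th change, with the other arguments held at their estimates. By Lemmas 3.1 and 3.4, it equals, up to a term independent of $k$,

$$H(k)=\sum_{i=1}^k\{Y_i(\hat\theta_j)-Y_i(\hat\theta_{j+1})\}+R(X_{k+\cdot})+o_P(1),\tag{19}$$

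uniformly in $|k|\le\bar N$. We verify (10).

By (16), (17) and Lemma 3.4, the drift of the sum in (19) is $-\iota_j\delta^2|k|/2$, with an error $\prec\alpha_n\delta^2\bar N\prec\alpha_n$. Let $\dot b\in\mathcal A$ be the sequence of Fourier coefficients of $\varphi_j/f_{\theta_0}$. Then

$$\|b_{\hat\theta_j}-b_{\hat\theta_{j+1}}-\delta\dot b\|_{\mathcal A}\prec\delta\alpha_n.$$

By Lemma 3.3, replacing $Q_I(b_{\hat\theta_j}-b_{\hat\theta_{j+1}})$ with $\delta Q^0_I(\dot b)$ causes an error $\prec\alpha_n$ when $|I|\le\bar N$. Hence

$$\max_{|k|\le\bar N}\Big|\sum_{i=1}^k\{Y_i(\hat\theta_j)-Y_i(\hat\theta_{j+1})\}-S(k)\Big|=o_P(1),\tag{20}$$

where $S$ is given by (9) with $\iota=\iota_j$ and

$$\zeta_i=-\tfrac12\sum_u\dot b(u)\{X_i^0X^0_{i+u}-\gamma_{\theta_0}(u)\}.$$

This sequence has the form (2), and $z_h=-\frac12(\dot b*\gamma_{\theta_0})(h)$ is the $h$th Fourier coefficient of $-\varphi_j/2$. By Parseval's identity, $v=v_j$.

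It remains to treat the gain produced by the cut. We have $\|X_i\|_q+\|X_i^0\|_q\le Cq^{1/p}$ for all $i$. If $0<|k|\le\bar N$ and $|i-k|\le|k|/2$, Hypothesis 3 gives $\|X_i-X_i^0\|_q\le Cq^{1/p}(\delta+k^{-2})$. Since $R$ is admissible and $R(X^0_{k+\cdot})=G_k$,

$$\|R(X_{k+\cdot})-G_k\|_q\le Cq^{2/p}(\delta+|k|^{-1}).$$

Take $w=(\log m)^{1+2/p}$. Together with (1), (19) and (20), this gives the first condition in (10). For the second, note that $\|R(X_{k+\cdot})\|_q\le Cq^{2/p}$ for all $k$, so that $\max_{|k|\le w}|H(k)|=O_P((\log w)^{2/p})$.

Theorem 2.3 and Lemma 3.2 now give the three limits. The windows $|i-t_j^*|\le2\bar N$ are eventually disjoint, which gives the asymptotic independence. □

### 3.5. A refitted estimate

The effect disappears if each change is relocated without cutting the record, as in the conditional criteria cited in Section 1. Let $\tilde t_j$ maximize $\sum_{i=1}^t\{Y_i(\hat\theta_j)-Y_i(\hat\theta_{j+1})\}$ over

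$$(\hat t_{j-1}+\hat t_j)/2\le t\le(\hat t_j+\hat t_{j+1})/2.$$

**Theorem 3.6.** *Under Hypotheses 1–3, for every $p>0$, $(\iota_j^2/v_j)\,\delta^2(\tilde t_j-t_j^*)\to\xi_0$ in law.*

*Proof.* With probability tending to 1, the search interval lies in $I_j^*\cup I_{j+1}^*$ and contains every $t$ with $|t-t_j^*|\le cn$. By (16), (17) and Lemmas 3.3 and 3.4, the increment of the criterion from $t_j^*$ to $t_j^*+k$ is at most

$$-\iota_j\delta^2|k|/4+(\log n)^C\delta|k|^{1/2}.$$

Hence $\tilde t_j-t_j^*\prec\delta^{-2}$, and (20) applies. Conclude by parts (b) and (c) of the proof of Theorem 2.3, with $Z=S$, $N=m$, $\bar T_m=1$ and $\omega=0$. □

## 4. The cost of a positive temperature

### 4.1. The mean absolute error of the limit

The process $\exp\{W(s)-|s|/2\}$ is the usual limiting likelihood ratio for a change-point (Ibragimov and Has'minskii 1981). Thus $\xi_0$ is the mode of the limiting posterior, and $\xi_1$ is a single draw from it. Let $\psi$ be the digamma function.

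**Proposition 4.1.** *We have $E|\xi_0|=3$ and, for $T>0$,*

$$E|\xi_T|=4T^2\{\psi'(T)-\psi'(2T)\}.$$

*This function increases strictly from 3 to infinity. It equals $\pi^2/3$ at $T=1/2$ and 4 at $T=1$.*

*Proof.* We differentiate a mean free energy, a device familiar from disordered systems (see Comtet *et al.* 1998). Let

$$F(\mu)=\log\int_{\mathbb R}e^{W(s)/T-\mu|s|}\,ds,\qquad\mu>0.$$

By the identity of Dufresne (1990), the integral over each half-line has the law of $2T^2/g$, where $g$ is a standard gamma variable with shape $\nu=2T^2\mu$. The two integrals are independent. Since $1/g+1/g'=(g+g')/(gg')$,

$$EF(\mu)=\log(2T^2)+\psi(2\nu)-2\psi(\nu).$$

The function $F$ is convex and integrable, so we may differentiate under the expectation. As $-F'(1/(2T))=E(|\xi_T|\mid W)$, the formula follows. For $T=0$, apply the same argument to $\sup_s\{W(s)-\mu|s|\}$, whose mean is $3/(4\mu)$.

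Finally, $\psi'(x)=\sum_{k\ge0}(k+x)^{-2}$ gives

$$E|\xi_T|=3+4\sum_{k\ge1}\Psi(T/k),\qquad\Psi(x)=\frac{x^2}{(1+x)^2}-\frac{x^2}{(1+2x)^2}.$$

Here $\Psi'(x)=2x\{(1+x)^{-3}-(1+2x)^{-3}\}>0$ for $x>0$, and $\Psi(\infty)=3/4$. □

Since $0<\rho/(1+\rho)<\rho$, we obtain the following comparison.

**Corollary 4.2.** *Assume Hypotheses 2 and 3, with independent stationary Gaussian segments. In terms of the mean absolute value of the limit law, the refitted estimate is strictly better than the Whittle estimate, and the Whittle estimate is strictly better than the exact maximum likelihood estimate.*

### 4.2. Application to an autoregression

Suppose that the coefficient of an AR(1) process with unit innovation variance changes from $\phi$ to $\phi+\delta$, where $0<|\phi|<1$. Then $\rho=|\phi|$ and $v_1=\iota_1=(1-\phi^2)^{-1}$.

With Gaussian innovations and $\phi=0.9$, the limit laws of the refitted, Whittle and exact estimates have mean absolute values 3, 3.26 and 3.84.

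Now let the innovations be a unit-variance mixture of two centred normal laws, one of which has variance 9 and weight $\eta\in(0,1/9)$. Then $p=2$ and $\sigma=3$, however small $\eta$ is. For $\phi=1/2$, the Whittle temperature rises from $1/3$ to 3, and $E|\xi_T|$ rises from 3.13 to 7.69. The limit law is thus discontinuous under contamination of the noise, and the convergence cannot be uniform in $\eta$.

Finally, take Laplace innovations, so that $p=1$ and $\sigma^2=1/2$. For the Whittle criterion, $G(x)=-\phi y(\phi y+x_1)$ with $y=\sum_{u\ge0}\phi^ux_{-u}$. Maximizing over $|y|+|x_1|\le1$ gives $\Lambda_1=|\phi|/\{2(1+|\phi|)\}$. Therefore

$$\frac{\delta^2(\hat t_1-t_1^*)}{|\phi|(1-|\phi|)\log(1/\delta)}$$

converges to the standard Laplace law, whereas the refitted estimate has error $O_P(\delta^{-2})$.
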